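\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fc}{{}_{\mathbf n}\mathbf F^{\mathbf c}}
\newcommand{\Fs}{{}_{\mathbf n}\mathbf F^{\mathbf s}}

\title{One Neural Flow Suffices for Every Operator:\\
An Elementary Proof of Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

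\begin{document}
\maketitle

\begin{abstract}
Chen, He, and Tai showed that neural flows with composition or separation structure, placed between two bounded linear maps, approximate every continuous operator between Hilbert spaces uniformly on compact sets. We give a short proof of this theorem that quotes no approximation or controllability result and needs no reduction to finite dimensions. It uses one explicit flow, which has both structures at once and depends on the target only through its number of channels. The approximation consists of a weighted average, a geometric series, and piecewise linear interpolation of $e^t$. All Leaky ReLU slopes $a\ne1$ are treated together. The convolutional and finite-depth versions follow without discretization estimates.
\end{abstract}

\section{Introduction}
Continuous-depth models describe a deep network as the flow of a differential equation~\cite{E,NODE}. Chen, He, and Tai~\cite{CHT} extended this description to maps between arbitrary Hilbert spaces. They studied two classes of flows, with composition and separation structure, whose discretizations are residual and plain networks, respectively. Their main result~\cite[Theorem~4.3]{CHT} states that each class, combined with a linear lifting and a linear readout, is a universal approximator. Our purpose is to give an elementary proof of that result.

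For shallow networks on Euclidean spaces, universality is classical~\cite{Cybenko,Leshno,Pinkus}. One standard argument applies the Stone--Weierstrass theorem to sums of exponentials and then approximates in one variable~\cite{DS,Pinkus}. An elementary argument with three hidden layers was given in~\cite{Monico}. For operators, the theory goes back to Chen and Chen~\cite{ChenChen}. Ismailov~\cite{Ismailov} carried the argument with exponentials to locally convex input spaces, and Krylov and Penkin~\cite{KP} treated Hilbert inputs with Banach outputs. Both papers handle infinite-dimensional outputs in a separate step, using a partition of unity.

For flows in a fixed dimension, universality has been obtained by methods of control theory~\cite{LLS,DuanCai}, and Cai and Tai~\cite{CaiTai} recently characterized the nonlinearities for which separation flows are universal. The proof in~\cite{CHT} rests on results of this kind. It truncates the input and output in orthonormal bases, applies the theorems of~\cite{LLS,DuanCai}, and obtains the composition structure by simulating another control system at twice the width. The simulation uses the time $\ln(a)/(a-1)$, so as written it requires the activation slope $a$ to be positive.

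When extra channels and a linear readout are allowed, flows can inherit universality from ordinary networks~\cite{Zhang}. The work closest to ours is that of De Marinis et al.~\cite[Theorem~2.1]{DeMarinis}. They regard the flow of a decoupled system as an activation function and then invoke the theorem of Leshno et al.~\cite{Leshno}. Their result concerns the composition structure on Euclidean spaces, with affine input and output maps.

In this work, we adopt their idea of a decoupled flow and complete it by two observations. First, translation by $1$ followed by the flow of the activation has both structures, and it supplies the bias that a linear lifting lacks. One formula thus replaces the control theory and the doubled system. Second, a normalized Gaussian average of samples of the target becomes a series of exponentials when its denominator is expanded geometrically. This computation does not involve the dimension of either space. It replaces the input truncation, the output truncation, and the Stone--Weierstrass theorem at the same time.

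The individual devices are known. Normalized averages are due to Nadaraya, Watson, and Shepard~\cite{Nadaraya,Watson,Shepard}, and softmax weights of affine functions are used for approximation in~\cite{Attention}. Inversion by a geometric series is the usual Neumann series argument. Spatially constant states, constant convolution kernels, and the fact that the flow of a Leaky ReLU is a rescaled Leaky ReLU all appear in~\cite{CHT}; for the last, see also~\cite{DuanCai}. We claim no novelty for the density of shallow networks, which we reprove along the way. The contribution is a complete proof of the operator theorem from these few ingredients.

Section~\ref{sec:models} recalls the models, and Section~\ref{sec:main} contains the entire proof. Sections~\ref{sec:conv} and~\ref{sec:depth} deduce the convolutional and finite-depth results, and Section~\ref{sec:end} discusses the limits of the method.

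\section{Neural flow operators}\label{sec:models}
We work in the setting of~\cite{CHT}. All spaces are real.

\subsection{Activation functions and latent spaces}
For $a\in\R$, the Leaky ReLU $\sigma_a(t)$ equals $t$ for $t\ge0$ and $at$ for $t<0$. Equivalently,
\begin{equation}\label{eq:sigma}
\sigma_a(t)=\frac{1+a}{2}\,t+\frac{1-a}{2}\,|t|.
\end{equation}
The latent space $\Z$ is a Hilbert space of functions on a set $\Omega$ that contains the constant function $\one\neq0$. The activation acts pointwise and, as the definition of the models requires, maps $\Z$ into itself. Examples are $\R$, $\R^{d\times d}$, and $H^s(\Omega)$ for a bounded domain $\Omega$ and $0\le s\le1$. On $\Z^D$ the activation acts in each channel, and we also write $\one$ for $(\one,\dots,\one)$.

\subsection{Abstract neural flow models}
\begin{definition}[{\cite[Definition~2.1]{CHT}}]
Let $\cW_t\in\mathcal L(\Z^D,\Z^D)$, $\bm b_t\in\Z^D$, and $\alpha_t\in\R$ be piecewise constant in $t\in(0,T]$. The flow maps $z(0)\mapsto z(T)$ of
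\begin{equation}\label{eq:comp}
\partial_t z=\sigma_a(\cW_tz+\bm b_t)
\end{equation}
form the class $\Fc(\Z^D)$ with \textbf{composition structure}. Those of
\begin{equation}\label{eq:sep}
\partial_t z=\cW_tz+\bm b_t+\alpha_t\sigma_a(z)
\end{equation}
form the class $\Fs(\Z^D)$ with \textbf{separation structure}.
\end{definition}

The equations are imposed at each point of $\Omega$, or almost everywhere if $\Z$ consists of equivalence classes.

\section{Well-posedness and universal approximation with a single flow}\label{sec:main}
We first solve one particular flow in closed form and then show that no other is needed.

\subsection{Well-posedness of the flow}
Consider the following system on $\Z^D$:
\begin{equation}\label{eq:flow}
\partial_t z=
\begin{cases}
\one, & 0<t\le1,\\
\sigma_a(z), & 1<t\le2.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:flow}
Let $a\ne1$ and $\gamma=e^{a-1}$. The flow map $\cF\colon z(0)\mapsto z(2)$ of~\eqref{eq:flow} is well defined on $\Z^D$, belongs to both $\Fc(\Z^D)$ and $\Fs(\Z^D)$, and is given by
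\[
\cF(z)=e\,\sigma_\gamma(z+\one).
\]
\end{lemma}

\begin{proof}
To obtain~\eqref{eq:flow} from~\eqref{eq:comp}, take $(\cW_t,\bm b_t)=(0,\one)$ and then $(I,0)$. To obtain it from~\eqref{eq:sep}, take $(\cW_t,\bm b_t,\alpha_t)=(0,\one,0)$ and then $(0,0,1)$.

In each channel and at each point, \eqref{eq:flow} is a scalar equation with Lipschitz right-hand side, so it has at most one solution. The first stage ends at $u=z(0)+\one$. The functions $u^\pm=(|u|\pm u)/2$ lie in $\Z^D$ by~\eqref{eq:sigma}, since $a\ne1$. The second stage is solved by the curve
\[
z(1+s)=e^su^+-e^{as}u^-\in\Z^D,\qquad 0\le s\le1,
\]
which ends at $e(u^+-\gamma u^-)=e\,\sigma_\gamma(u)$.
\end{proof}

\subsection{Universal approximation properties}
The following statement is~\cite[Theorem~4.3]{CHT} for both structures, with the added information that the flow can be prescribed.

\begin{theorem}\label{thm:main}
Let $\cC$ be a compact subset of a Hilbert space $\X$, and let $\cO$ be a continuous map from $\cC$ to a Hilbert space $\Y$. Let $a\ne1$, and let $\Z$ be a latent space as in Section~\ref{sec:models}. For every $\varepsilon>0$ there are $D\in\mathbb N^+$ and bounded linear maps $\cP\colon\X\to\Z^D$ and $\cR\colon\Z^D\to\Y$ such that
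\[
\sup_{v\in\cC}\|\cO(v)-\cR\circ\cF\circ\cP(v)\|_{\Y}\le\varepsilon,
\]
where $\cF\in\Fc(\Z^D)\cap\Fs(\Z^D)$ is the flow map of~\eqref{eq:flow}.
\end{theorem}

The proof uses two lemmas. The first approximates $\cO$ by exponentials, and the second approximates the exponential by the functions that $\cF$ produces. We may assume that $\cC$ is nonempty.

\begin{lemma}\label{lem:exp}
The map $\cO$ is a uniform limit on $\cC$ of finite sums $\sum_i e^{\ip{v}{u_i}}\xi_i$ with $u_i\in\X$ and $\xi_i\in\Y$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $M=\max_{\cC}\|\cO\|$. By uniform continuity, there is $\delta>0$ such that $\|\cO(v)-\cO(v')\|\le\eta$ whenever $v,v'\in\cC$ and $\|v-v'\|\le2\delta$. Choose $v_1,\dots,v_N\in\cC$ whose $\delta$-balls cover $\cC$, and then $n>0$ with $2MNe^{-3n\delta^2}\le\eta$. Set
\[
k_i(v)=c\,e^{n\|v\|^2-n\|v-v_i\|^2}=c\,e^{-n\|v_i\|^2}e^{\ip{v}{2nv_i}},
\qquad S=\sum_{i=1}^Nk_i,
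\qquad Q=\sum_{i=1}^N\frac{k_i}{S}\,\cO(v_i),
\]
where the constant $c>0$ is chosen so that $\max_{\cC}S=1$.

Given $v\in\cC$, pick $j$ with $\|v-v_j\|\le\delta$. Every index $i$ with $\|v-v_i\|>2\delta$ has weight $k_i(v)/S(v)\le k_i(v)/k_j(v)\le e^{-3n\delta^2}$. Every other index has $\|\cO(v_i)-\cO(v)\|\le\eta$. Since the weights are positive and sum to $1$,
\[
\|Q(v)-\cO(v)\|\le\eta+2MNe^{-3n\delta^2}\le2\eta .
\]
On $\cC$ we have $0\le1-S\le1-\min_{\cC}S<1$, so the geometric series
\[
Q=\sum_{m=0}^\infty(1-S)^m\sum_{i=1}^Nk_i\,\cO(v_i)
\]
converges uniformly. Its partial sums have the required form, because $1=e^{\ip{v}{0}}$ and $e^{\ip{v}{u}}e^{\ip{v}{u'}}=e^{\ip{v}{u+u'}}$. One of them is therefore within $3\eta$ of $\cO$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\gamma\ne1$ and $r>0$. On $[-r,r]$, the function $e^t$ is a uniform limit of linear combinations of the functions $\sigma_\gamma(1+\lambda t)$, $\lambda\in\R$.
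\end{lemma}

\begin{proof}
Let $U$ be the span of these functions on $[-r,r]$. The choices $\lambda=0$ and $\lambda=1/r$ give $1$ and $1+t/r$, so $U$ contains the affine functions. For $\tau\ne0$, the choice $\lambda=-1/\tau$ and~\eqref{eq:sigma} then give $|t-\tau|\in U$. A continuous piecewise linear function is an affine function plus a combination of the functions $|t-\tau|$ at its break points $\tau$. Hence $U$ contains the piecewise linear interpolant of $e^t$ on any odd number of equal subintervals, since $0$ is then not a node. These interpolants converge uniformly to $e^t$.
\end{proof}

It remains to read off the lifting and the readout.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=e^{a-1}$, so that $\gamma\ne1$. By Lemma~\ref{lem:exp}, some finite sum $\sum_ie^{\ip{v}{u_i}}\xi_i$ is within $\varepsilon/2$ of $\cO$ on $\cC$. All the numbers $\ip{v}{u_i}$ with $v\in\cC$ lie in one interval $[-r,r]$. By Lemma~\ref{lem:line}, some combination $g$ of the functions $\sigma_\gamma(1+\lambda t)$ satisfies $|e^t-g(t)|\sum_i\|\xi_i\|\le\varepsilon/2$ on that interval. Expanding $\sum_ig(\ip{v}{u_i})\xi_i$, we obtain $w_1,\dots,w_D\in\X$ and $y_1,\dots,y_D\in\Y$ with
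\begin{equation}\label{eq:sum}
\sup_{v\in\cC}\Bigl\|\cO(v)-\sum_{j=1}^D\sigma_\gamma\bigl(1+\ip{v}{w_j}\bigr)\,y_j\Bigr\|_{\Y}\le\varepsilon .
\end{equation}
Define the bounded linear maps
\begin{equation}\label{eq:PR}
\cP v=\bigl(\ip{v}{w_j}\one\bigr)_{j=1}^D,
\qquad
\cR z=\frac1e\sum_{j=1}^D\frac{\ip{z_j}{\one}_{\Z}}{\|\one\|_{\Z}^2}\,y_j .
\end{equation}
By Lemma~\ref{lem:flow}, the $j$th channel of $\cF(\cP v)$ is $e\,\sigma_\gamma(1+\ip{v}{w_j})\one$. Thus $\cR\circ\cF\circ\cP(v)$ is exactly the sum in~\eqref{eq:sum}.
\end{proof}

\section{Application I: Convolutional neural flow operators}\label{sec:conv}
In this section, $\Omega$ is a bounded domain and $\Z$ is continuously embedded in $L^2(\Omega)$. An operator $\cW$ on $\Z^D$ is \emph{convolutional} if it has the form
\[
[\cW z]_i(x)=\sum_{j=1}^D\int_\Omega W_{i,j}(x-y)\,z_j(y)\,\mathrm dy .
\]
The same construction gives~\cite[Theorem~5.1]{CHT}.

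\begin{theorem}\label{thm:conv}
For either structure, Theorem~\ref{thm:main} holds with $\cF$ replaced by a flow map whose operators $\cW_t$ are all convolutional.
\end{theorem}

\begin{proof}
The separation form of~\eqref{eq:flow} has $\cW_t=0$, which is already convolutional. In the composition form, replace $I$ by the operator $\mathcal A$ with constant kernels $W_{i,j}=\delta_{ij}/|\Omega|$. The second stage becomes $\partial_tz_j=\sigma_a(\bar z_j)\one$, where $\bar z_j$ is the mean of $z_j$. Thus $\bar z_j$ solves the same scalar equation as before, while $z_j-\bar z_j\one$ does not move. The new flow is therefore well defined on $\Z^D$. It agrees with $\cF$ on spatially constant states, which include the range of $\cP$.
\end{proof}

\section{Application II: Neural operators with finite depth}\label{sec:depth}
The finite-depth results in~\cite[Section~6]{CHT} are derived there by aligning the switching times with a grid and estimating the discretization error. Here they follow from exact identities.

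\begin{theorem}\label{thm:depth}
Theorem~\ref{thm:main} holds with $\cF$ replaced by a map $z^0\mapsto z^L$ of either of the following types:
\begin{align*}
&\text{plain, with } L=1: && z^\ell=\sigma_a(\cW^\ell z^{\ell-1}+\bm b^\ell);\\
&\text{residual, with } L=2: && z^\ell=z^{\ell-1}+\sigma_a(\cW^\ell z^{\ell-1}+\bm b^\ell).
\end{align*}
In the setting of Section~\ref{sec:conv}, the operators $\cW^\ell$ can be taken convolutional.
\end{theorem}

\begin{proof}
The derivation of~\eqref{eq:sum} is valid for every $\gamma\ne1$. After rescaling $\cR$ in~\eqref{eq:PR}, it therefore suffices to make $z^L$ a nonzero multiple of $\sigma_\gamma(z^0+\one)$ for some $\gamma\ne1$. In the plain case, $(\cW^1,\bm b^1)=(I,\one)$ does this with $\gamma=a$. In the residual case, the parameters $(0,\one)$ and $(I,0)$ give
\[
z^1=z^0+\one,\qquad z^2=z^1+\sigma_a(z^1)=2\,\sigma_{(1+a)/2}(z^0+\one),
\]
and $(1+a)/2\ne1$. For $z^0=\cP v$ all states are spatially constant, so $I$ may be replaced by $\mathcal A$.
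\end{proof}

\section{Conclusions}\label{sec:end}
We proved the universal approximation theorem of~\cite{CHT}, for both structures and every $a\ne1$, from one explicit flow and two elementary lemmas. The proof shows that the lifting and the readout can carry all the information about the target, and that the channels never need to interact.

The method relies on the freedom to choose $D$, which the theorem grants. It does not give the different statement that, between Euclidean spaces, a width independent of the accuracy suffices. For that question we refer to~\cite[Lemma~4.5]{CHT} and to~\cite{LLS,DuanCai,CaiTai}. The number of channels in our construction can be very large, and it would be interesting to know how much interaction between channels can reduce it for natural classes of operators.

\end{document}
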